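# Short proofs of the grouping theorems for the sorted ℓ₁-norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kremer, Brzyski, Bogdan and Paterlini proved two theorems on how the Sorted ℓ₁ Penalized Estimator (SLOPE) groups assets. The first says that a unique solution has at most as many different non-zero magnitudes as the rank of the return matrix. The second concerns columns of equal norm and a sorted non-negative solution. It says that adjacent weights can differ only if their partial correlations with the benchmark differ by at least the gap between their tuning parameters. We prove each theorem at full strength in a few lines. The first follows by counting the roots of one polynomial, and the second by replacing two weights with their mean.

*Keywords:* Index tracking; Regularization; SLOPE; Polynomial method

## 1. Introduction

An index tracker seeks a simple portfolio whose returns follow those of a benchmark. A common approach is to regress the benchmark on its constituents and to penalize the weights. SLOPE (Bogdan *et al.* 2015) uses a sorted ℓ₁ penalty, which sets some weights to zero and collects others into groups of equal magnitude.

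Kremer *et al.* (2022) support their use of SLOPE with two theorems, a rank bound on the number of groups and a grouping condition in terms of partial correlations. They present the two jointly as their theoretical contribution, so we treat both.

The proofs of the rank bound known to us rest on polyhedral geometry. Kremer *et al.* (2022) pass to the cone of sorted vectors and count its active constraints. Schneider and Tardivel (2022) classify the faces of the signed permutahedron. They deduce the bound when the tuning parameters are positive and strictly decreasing and the solution is unique for every response. The representer theorem of Boyer *et al.* (2019) gives a related bound on face dimensions for general convex penalties, but one must still describe the faces in order to count groups.

The grouping condition has been obtained by moving a small amount of weight from one asset to another. Figueiredo and Nowak (2014) use such transfers to show that strongly correlated columns are grouped, and the relevant partial residual already appears in their computation. Kremer *et al.* (2022) differentiate along the same direction.

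We simplify these arguments in two ways. First, we find an odd polynomial of low degree that vanishes at every weight. Equal magnitudes give the same positive root, so the groups are counted without ever being identified. Second, we replace the small transfer by the one that makes the two weights equal. The term that previously had to be estimated is then zero.

Several ingredients are borrowed. Perturbing a solution within a null space is the classical device behind Carathéodory's theorem. It is used by Tibshirani (2013) for the LASSO and by Kremer *et al.* (2022) for SLOPE. Additivity of rank-weighted sums over similarly ordered vectors is known as comonotonic additivity (Schmeidler 1986). Producing a polynomial by linear algebra and then counting its roots is the usual pattern of the polynomial method (Guth 2016). Averaging neighbours is familiar from isotonic regression and from algorithm 3 of Bogdan *et al.* (2015). To our knowledge, the polynomial perturbation has not been applied to SLOPE before. Our proofs invoke none of the cited results.

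Section 2 states the model and the theorems, section 3 compares the proofs with the original ones, and section 4 concludes. The proofs are in the Appendix.

## 2. Sparse index tracking models

Let $Y\in\mathbb R^T$ hold the benchmark returns, and let $R$ be the $T\times K$ matrix of asset returns, with columns $R_1,\dots,R_K$. A weight vector $w\in\mathbb R^K$ produces the returns $Rw$.

### 2.1. *Sorted ℓ₁ penalized estimator*

Fix $\lambda_1\ge\dots\ge\lambda_K\ge0$, and write $|w|_{(1)}\ge\dots\ge|w|_{(K)}$ for the ordered magnitudes of the entries of $w$. A *SLOPE solution* is a minimizer over $\mathbb R^K$ of

$$F(w)=\tfrac12\|Y-Rw\|_2^2+\sum_{i=1}^K\lambda_i|w|_{(i)}. \tag{1}$$

The next three statements are due to Kremer *et al.* (2022), and we keep their numbering.

**Theorem 2.1** *If $R$ has rank $k$ and $\hat w$ is the only SLOPE solution, then $|\hat w_1|,\dots,|\hat w_K|$ take at most $k$ different non-zero values.*

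**Remark 2.1** Without uniqueness, at least one solution obeys this bound. Kremer *et al.* (2022) state this without proof, and we prove it in section A.3.

Theorem 2.1 limits the number of groups. The next theorem limits where one group can end and another begin. It does not assume uniqueness.

**Theorem 2.2** *Let the columns of $R$ have equal Euclidean norms, and let $\hat w$ be a SLOPE solution with $\hat w_1\ge\dots\ge\hat w_K\ge0$. For $1\le i<K$, put $r_P=Y-\sum_{j\ne i,i+1}\hat w_jR_j$. Then*

$$\hat w_i>\hat w_{i+1}\quad\Longrightarrow\quad R_i^\top r_P-R_{i+1}^\top r_P\ \ge\ \lambda_i-\lambda_{i+1}. \tag{2}$$

Any solution takes this sorted form once the columns are relabelled and suitably signed. The number $R_i^\top r_P$ plays the role of a partial correlation between asset $i$ and the benchmark. Hence two neighbouring assets receive the same weight whenever their partial correlations differ by less than $\lambda_i-\lambda_{i+1}$.

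### 2.2. *Budget and long-only constraints*

Tracking portfolios are usually constrained, and the same proofs cover this case.

**Remark 2.2** Suppose that $F$ is minimized subject to $\sum_jw_j=1$, with or without $w\ge0$. Then theorem 2.1 holds with the bound $k+1$, which cannot in general be lowered to $k$. Theorem 2.2 holds unchanged for solutions that are sorted and non-negative.

## 3. Comparison with the original proofs

The original proof of theorem 2.1 changes the signs and order of the columns and restates the problem on a cone. Arguing by contradiction, it separates the active constraints from the inactive ones and bounds the dimension of the subspace defined by the former. It then intersects that subspace with the null space of the modified matrix and checks the feasibility of a small step against both kinds of constraint.

Our proof keeps only the small step in the null space. Because the step is an odd function applied to each weight, it respects ties and zeros automatically. The reformulation, the active set, the subspace and the intersection are no longer needed. In their place we use that $k+1$ vectors in a $k$-dimensional space are dependent, and that a non-zero polynomial has no more roots than its degree.

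The original proof of theorem 2.2 takes a one-sided directional derivative, computes a gradient, expands it in inner products of columns, and controls the remainder by the Cauchy–Schwarz inequality. Ours compares $F$ at two points and expands one square.

## 4. Conclusion

Both theorems follow by comparing the solution with a vector whose magnitudes are in the same order. For the rank bound, that vector is a polynomial in the solution. For the grouping condition, it is the solution with two entries averaged. Neither proof needs subdifferentials or a description of the faces of a polyhedron.

## References

Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E.J., SLOPE – Adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, 2015, **9**(3), 1103–1140.

Boyer, C., Chambolle, A., De Castro, Y., Duval, V., de Gournay, F. and Weiss, P., On representer theorems and convex regularization. *SIAM J. Optim.*, 2019, **29**(2), 1260–1281.

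Figueiredo, M.A.T. and Nowak, R.D., Sparse estimation with strongly correlated variables using ordered weighted ℓ₁ regularization. arXiv:1409.4005, 2014.

Guth, L., *Polynomial Methods in Combinatorics*, 2016 (American Mathematical Society: Providence, RI).

Kremer, P.J., Brzyski, D., Bogdan, M. and Paterlini, S., Sparse index clones via the sorted ℓ₁-Norm. *Quant. Finance*, 2022, **22**(2), 349–366.

Schmeidler, D., Integral representation without additivity. *Proc. Amer. Math. Soc.*, 1986, **97**(2), 255–261.

Schneider, U. and Tardivel, P., The geometry of uniqueness, sparsity and clustering in penalized estimation. *J. Mach. Learn. Res.*, 2022, **23**, 1–36. arXiv:2004.09106.

Tibshirani, R.J., The lasso problem and uniqueness. *Electron. J. Stat.*, 2013, **7**, 1456–1490.

## Appendix. Proof of theorems

Powers and polynomials act on vectors entry by entry.

### A.1. *Proof of theorem 2.1*

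*Proof* The $k+1$ vectors $R\hat w,R\hat w^3,\dots,R\hat w^{2k+1}$ are linearly dependent, so $R\,p(\hat w)=0$ for some non-zero odd polynomial $p$ of degree at most $2k+1$. Scale $p$ so that $|p'|\le1$ on $[0,|\hat w|_{(1)}]$.

The two maps $t\mapsto t\pm p(t)$ are odd, and they are non-decreasing, hence non-negative, on this interval. The ordered magnitudes of $\hat w\pm p(\hat w)$ are therefore $|\hat w|_{(i)}\pm p(|\hat w|_{(i)})$, and

$$F\big(\hat w\pm p(\hat w)\big)=F(\hat w)\pm\sum_{i=1}^K\lambda_i\,p\big(|\hat w|_{(i)}\big). \tag{A1}$$

Since $F(\hat w)$ is minimal, the sum is zero and both $\hat w\pm p(\hat w)$ are solutions. Uniqueness gives $p(\hat w)=0$. Each non-zero magnitude $a$ of $\hat w$ thus yields two roots $\pm a$ of $p$, and there are at most $k$ such pairs. ∎

### A.2. *Proof of theorem 2.2*

*Proof* Write $\hat w_i=m+\delta$ and $\hat w_{i+1}=m-\delta$ with $\delta>0$, and let $v$ be $\hat w$ with both entries replaced by $m$. Put $u=R_i-R_{i+1}$. The residual of $v$ is $r=r_P-m(R_i+R_{i+1})$, and that of $\hat w$ is $r-\delta u$. Since $v$ is still sorted and non-negative,

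$$0\le F(v)-F(\hat w)=\delta\,u^\top r-\tfrac12\delta^2\|u\|_2^2-\delta(\lambda_i-\lambda_{i+1}). \tag{A2}$$

Hence $u^\top r\ge\lambda_i-\lambda_{i+1}$. Finally $u^\top r=u^\top r_P$, because $u^\top(R_i+R_{i+1})=\|R_i\|_2^2-\|R_{i+1}\|_2^2=0$. ∎

### A.3. *Proof of remarks 2.1 and 2.2*

*Proof of remark 2.1* If $\lambda_1=0$, the problem is least squares, and it has a solution supported on $k$ columns that span the column space.

Otherwise, $F$ is continuous and $F(w)\ge\lambda_1\|w\|_\infty$, so the solutions form a non-empty compact set. Choose a solution $\hat w$ of largest Euclidean norm. Section A.1 shows, before it uses uniqueness, that both $\hat w\pm p(\hat w)$ are solutions. Their squared norms average to $\|\hat w\|_2^2+\|p(\hat w)\|_2^2$. Thus $p(\hat w)=0$, and we count roots as before. ∎

*Proof of remark 2.2* Append a row of ones to $R$, which raises the rank by at most one, and choose $p$ in section A.1 for this larger matrix. Then $\hat w\pm p(\hat w)$ satisfy the budget constraint, and they are non-negative if $\hat w$ is. The argument now gives the bound $k+1$. In section A.2, the vector $v$ satisfies both constraints, so that proof needs no change.

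To see that $k+1$ can occur, take $R=(1\ \ 0)$, $Y=2/3$ and $\lambda_1=\lambda_2=1$, so that $k=1$. When $w_1+w_2=1$,

$$F(w)=\tfrac12\left(\tfrac23-w_1\right)^2+|w_1|+|w_2|\ge1,$$

with equality only at $w=(2/3,1/3)$. This unique solution is non-negative and has two different non-zero magnitudes. ∎
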